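# Semi-Exact Control Functionals Converge Superpolynomially Without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of semi-exact control functionals computed from biased Markov chain output is studied. The existing guarantee has order $n^{-1/2}$ and requires a geometrically ergodic chain that covers the target. For targets with an analytic score, and for inverse multiquadric and Gaussian kernels, we prove consistency for every positive Harris chain with an invariant density, even one confined to a small ball. For targets with Gaussian tails the error is at most $\exp(-c\log^2 n)$ and $\exp(-cn^{1/d})$ for the two kernels respectively. Both rates are sharp. For the first kernel and a class of strongly log-concave targets we find the exact constant in the exponent, which does not depend on the sampler, and we extend the bound to analytic integrands outside the native space. These rates are unattainable with non-negative weights.

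## 1 Introduction

Let $p$ be a positive, continuously differentiable probability density on $\mathbb R^d$ whose normalising constant is unknown. Our concern is the computation of
$$I(f)=\int f(x)p(x)\,dx$$
from the values of $f$ and of the score $u=\nabla\log p$ along a Markov chain $(x^{(i)})_{i\ge1}$. The invariant density $q$ of the chain need not equal $p$.

South et al. (2022) combined the control functionals of Oates et al. (2017) with the cubature of Sard (1949) to obtain the *semi-exact control functional*. Their Theorem 1 bounds its error by $O_P(n^{-1/2})$ for integrands in the native space of the method, which is built from a Stein kernel $k_0$. (The arXiv statement prints the exponent as $1/2$; the proof gives $-1/2$.) The chain is assumed to be $V$-uniformly ergodic, and three further conditions are imposed:

- A1 bounds $(p/q)^4k_0(x,x)^2$ by a fractional power of $V$, so that $q$ must overlap all of $p$.
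- A2 asks for distinct and unisolvent states.
- A3 keeps a certain random angle, between the constant function and the parametric control variates, away from zero.

The proof is a comparison with Stein importance sampling, which uses non-negative weights (Liu and Lee, 2017; Hodgkinson et al., 2020).

Subsequent work on that method has retained overlap. Li et al. (2024) weakened the moment condition for the rate $n^{-1/2}$, and obtained $o(n^{-1/2})$ for independent samples with $p/q$ bounded. Lam and Zhang (2023) gave faster polynomial rates for a related estimator and independent samples. Polynomial rates for control functionals on compact domains are due to Oates et al. (2019) and Barp et al. (2022). When kernel integrals against $p$ are available, so that no Stein operator is needed, Bandoni et al. (2026) obtain polynomial rates on $\mathbb R^d$ from suitably distributed random nodes. In that setting exponential-type rates are known for space-filling nodes on bounded domains (Karvonen et al., 2018) and for designed nodes under a Gaussian measure (Karvonen et al., 2021). We know of no superpolynomial rate on $\mathbb R^d$ for a Stein estimator based on Markov chain output, and of no rate without overlap.

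In this paper we show that A1, A2, A3 and geometric ergodicity can all be dropped when the score is analytic and the kernel is inverse multiquadric or Gaussian. This covers the default kernel of South et al. and all three of their example targets. The rate is then governed by the tails of $p$. For example, let $p$ be Gaussian with largest variance $\sigma^2$, and use the default kernel with length-scale $\lambda$. For a large class of chains, the worst-case error $\mathcal E_n$ satisfies
$$\log \mathcal E_n\sim-\frac{\lambda^2}{2\pi^2d^2\sigma^2}(\log n)^2\qquad\text{almost surely.}\tag{1}$$

The mechanism is analytic continuation. An analytic function that vanishes at the first $n$ states has size $\exp(-cn^{1/d})$ on a small ball, and this smallness persists to distance $\lambda\log n/(\pi d)$. The ingredients have a long history. Polynomial bounds on scattered points underlie the error estimates of Madych and Nelson (1992), and discrete Remez inequalities were studied by Yomdin (2011). Yarotsky (2013) showed that univariate Gaussian interpolation can converge without space-filling nodes. The loss of accuracy in continuation along a strip is a classical harmonic measure effect, quantified by Trefethen (2020).

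Section 2 describes the estimator and our assumptions, and Section 3 checks the assumptions in three examples. The convergence results are stated in Section 4 and discussed in Section 5. All proofs are in the appendices.

## 2 Methods

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $z\cdot z=\sum_jz_j^2$. Define the tube $T_\rho=\{x+iy:|y|<\rho\}$, with $T_\infty=\mathbb C^d$. Holomorphic functions on tubes are always taken to be real on $\mathbb R^d$. Positive constants $C,c$ may change from line to line and may depend on the realisation of the chain, but never on $n$.

### 2.1 Analytic Kernels

Fix $\lambda,\beta>0$. We consider the inverse multiquadric (IMQ) and Gaussian kernels
$$k(x,y)=(1+\lambda^{-2}|x-y|^2)^{-\beta},\qquad k(x,y)=\exp(-\lambda^{-2}|x-y|^2).$$
The default of South et al. is the IMQ kernel with $\beta=1$. Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space $\mathcal H(k)$. The following facts are standard.

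**Lemma 1.**

(a) *For the IMQ kernel, each $g\in\mathcal H(k)$ extends holomorphically to $T_{\lambda/2}$, and $|g(x+iy)|\le\|g\|(1-4|y|^2/\lambda^2)^{-\beta/2}$. For the Gaussian kernel, $g$ is entire and $|g(x+iy)|\le\|g\|e^{2|y|^2/\lambda^2}$.*

(b) *For the IMQ kernel, let $\rho'>\lambda/2$ and let $g$ be holomorphic on $T_{\rho'}$ with $|g(x+iy)|\le Ae^{-|x|}$. Then $g\in\mathcal H(k)$ and $\|g\|\le CA$.*

(c) *For either kernel and any polynomial $Q=\sum_\alpha c_\alpha x^\alpha$, we have $\|Qe^{-|x|^2/\lambda^2}\|^2\le C\sum_\alpha c_\alpha^2\,\alpha!\,(\lambda^2/2)^{|\alpha|}$.*

The proof is in Appendix A.

### 2.2 The Estimator

Let $\mathcal Lg=\Delta g+u\cdot\nabla g$ and $k_0(x,y)=\mathcal L_x\mathcal L_yk(x,y)$. Fix polynomials $\phi_1,\dots,\phi_J$ of degree at most $r\ge0$ such that $1,\mathcal L\phi_1,\dots,\mathcal L\phi_J$ are linearly independent, and let $\mathcal F$ be the span of these $J+1$ functions. The case $J=0$ gives the ordinary control functional. Define the tail function
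$$\tau(R)=\int_{|x|>R}(1+|x|)^r(1+|u(x)|)\,p(x)\,dx .$$
We assume throughout that $\tau(0)<\infty$.

Let $X_n=\{x_1,x_2,\dots\}$ be the set of distinct states among $x^{(1)},\dots,x^{(n)}$. Let $K_0=[k_0(x_i,x_j)]$, and let $P$ have rows $(1,\mathcal L\phi_1(x_i),\dots,\mathcal L\phi_J(x_i))$. The set $X_n$ is *unisolvent* if $P$ has rank $J+1$. The semi-exact control functional is then
$$I_n(f)=\sum_iw_if(x_i),\qquad w=K_0^{-1}P(P^\top K_0^{-1}P)^{-1}\mathbf e_1 ,$$
where $\mathbf e_1=(1,0,\dots,0)^\top$. Put
$$\mathcal E_n=(w^\top K_0w)^{1/2},\qquad |f|_{k_0,\mathcal F}=\inf\{\|g\|:f=h+\mathcal Lg,\ h\in\mathcal F,\ g\in\mathcal H(k)\}.$$
The *native space* consists of those $f$ for which this semi-norm is finite.

**Lemma 2.** *The matrix $K_0$ is non-singular. If $X_n$ is unisolvent, then*
$$|I_n(f)-I(f)|\le\mathcal E_n|f|_{k_0,\mathcal F},\tag{2}$$
*and there is a function $f^*=h+\mathcal Lg$, with $h\in\mathcal F$ and $\|g\|=1$, that vanishes on $X_n$ and has $I(f^*)=\mathcal E_n$.*

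The proof is in Appendix B; inequality (2) is Proposition 1 of South et al. Since $f^*$ and $-f^*$ agree on $X_n$, no method using only the values of $f$ on $X_n$ has a worst-case error below $\mathcal E_n$.

### 2.3 Conditions on the Target and the Sampler

Our general upper bounds use two conditions.

**B1.** For some $\rho\in(0,\infty]$ there are holomorphic $D:T_\rho\to\mathbb C$ and $N:T_\rho\to\mathbb C^d$ such that $u=N/D$ on $\mathbb R^d$ and
$$|D(z)|+|N(z)|\le Ce^{C|z|^2}\quad(z\in T_\rho),\qquad |D(x)|\ge ce^{-C|x|^2}\quad(x\in\mathbb R^d).$$

**B2.** The chain is positive Harris recurrent, and its invariant law has a Lebesgue density $q$.

Condition B1 allows the score to have complex poles. Condition B2 is implied by the $V$-uniform ergodicity assumed by South et al. It imposes no mixing rate and no relation between $q$ and $p$.

The exact asymptotics use two further conditions.

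**B3.** For some $\rho>\lambda/2$ the score extends holomorphically to $T_\rho$ with bounded Jacobian $\nabla u$. Moreover, for some $\kappa>0$,
$$\operatorname{Re}\{\bar v^\top\nabla u(z)v\}\le-\kappa|v|^2\qquad(z\in T_\rho,\ v\in\mathbb C^d).$$

**B4.** The transition kernel has the form $\mathsf h(x)\delta_x(dy)+\mathsf t(x,y)\,dy$ with $\mathsf t$ bounded, and $\int e^{s|x|}q(x)\,dx<\infty$ for all $s>0$.

Condition B3 is strong log-concavity on a tube, and it implies B1 with $D=1$. The first part of B4 holds for the unadjusted Langevin algorithm and for Metropolis–Hastings chains with bounded proposal density.

## 3 Assessment of the Conditions

We now verify the conditions on $p$ for the three models used by South et al., and record the rates that Section 4 gives for them.

### 3.1 Gaussian Illustration

For $p=\mathcal N(\mu,\Sigma)$ the Jacobian of $u$ is $-\Sigma^{-1}$. Hence B1 holds with $\rho=\infty$, and B3 holds for every $\lambda$. Under B2 and B4, Theorem 2 gives (1), with $\sigma^2$ the largest eigenvalue of $\Sigma$.

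### 3.2 Capture-Recapture Example

Let $\varsigma(s)=e^s/(1+e^s)$. After the logit transformation, the Cormack–Jolly–Seber posterior density is a polynomial with non-negative coefficients in $\varsigma(x_j)$ and $1-\varsigma(x_j)$, $j=1,\dots,d$. For the probabilities of never being recaptured, this follows by summing over the possible years of death and survival to the end of the study. Thus $p=U_1/U_2$, where $U_1,U_2$ are polynomials in $e^{x_1},\dots,e^{x_d}$ with non-negative coefficients. Taking $D=U_1U_2$ verifies B1 with $\rho=\infty$.

The score is bounded, and the logistic prior gives $p(x)\le Ce^{-|x|}$. Under B2, Theorem 1 therefore gives $\mathcal E_n\le n^{-\lambda/(\pi d)+o(1)}$ for the IMQ kernel and $\mathcal E_n\le\exp(-cn^{1/(2d)})$ for the Gaussian kernel.

### 3.3 Logistic Regression Example

With covariates $a_i$, responses $y_i$ and prior $\mathcal N(0,\Sigma)$, the score is
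$$u(x)=-\Sigma^{-1}x+\sum_ia_i\{y_i-\varsigma(a_i\cdot x)\}.$$
Taking $D(z)=\prod_i(1+e^{a_i\cdot z})$ verifies B1 with $\rho=\infty$. Since $p$ has Gaussian tails, Theorem 1 gives superpolynomial convergence for both kernels and every $\lambda$.

For $|\operatorname{Im}s|\le\pi/2$, the derivative $\varsigma'(s)=(2+2\cosh s)^{-1}$ is bounded and has positive real part. So B3 holds when $\lambda<\pi/\max_i|a_i|$. The log-likelihood is $O(|x|)$, so under B2 and B4 we again obtain (1), with $\sigma^2$ the largest eigenvalue of the prior covariance. The second part of Theorem 2 then covers all posterior moments. It also covers the predictive probability $\varsigma(\tilde a\cdot x)$ when $\lambda<2\pi/|\tilde a|$.

## 4 Theoretical Properties

### 4.1 Consistency Without Overlap

**Theorem 1.** *Assume B1 and B2. Almost surely $X_n$ is unisolvent for all large $n$, and the following bounds hold.*

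(i) *For the IMQ kernel, let $R_n=\min(\lambda,2\rho)\log n/(\pi d)$ and fix $\epsilon\in(0,1)$. Almost surely, for all large $n$,*
$$\mathcal E_n\le C\,\tau\big((1-\epsilon)R_n\big)+\exp\big(-n^{\epsilon/(3d)}\big).$$

(ii) *For the Gaussian kernel, suppose that $\rho=\infty$. Almost surely, for all large $n$,*
$$\mathcal E_n\le C\,\tau\big(cn^{1/(2d)}\big)+\exp\big(-cn^{1/d}\big).$$

The proof is in Appendices C and D. By (2), these bounds apply to all integrands in the native space at once, and in particular $I_n(f)\to I(f)$ almost surely. If $\tau(R)\le Ce^{-cR^\vartheta}$ for some $\vartheta>0$, the two rates are
$$\exp\{-c(\log n)^\vartheta\}\qquad\text{and}\qquad\exp\{-cn^{\min(\vartheta,2)/(2d)}\}.$$
The first is superpolynomial when $\vartheta>1$, and the second is superpolynomial for every $\vartheta>0$.

### 4.2 Exact Rates and General Integrands

The radius $R_n$ cannot be enlarged. Let $\Lambda(R)=-\max_{|x|=R}\log p(x)$, which is of order $R^2$ under B3.

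**Theorem 2.** *Assume B2, B3 and B4, use the IMQ kernel, and let $R_n=\lambda\log n/(\pi d)$. Then, almost surely,*
$$\log\mathcal E_n\sim-\Lambda(R_n).$$
*Moreover, almost surely, every $f$ that is holomorphic on $T_\rho$ and has $|f(z)|\le Ae^{b|z|}$ there, for some $A,b\ge0$, satisfies*
$$|I_n(f)-I(f)|\le\exp\{-(1-o(1))\Lambda(R_n)\}.$$

The proof is in Appendices E–G. The leading term does not involve $q$, $\beta$ or $\mathcal F$. The second assertion replaces the hypothesis $|f|_{k_0,\mathcal F}<\infty$, which requires a solution of the Stein equation in $\mathcal H(k)$ up to an element of $\mathcal F$, by a condition that can be read off from $f$.

**Theorem 3.** *Assume B2 and B4, and let both $p$ and the kernel be Gaussian. Almost surely, for all large $n$,*
$$\exp(-Cn^{1/d})\le\mathcal E_n\le\exp(-cn^{1/d}).$$

The proof is in Appendix H.

### 4.3 The Need for Signed Weights and Analyticity

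**Proposition 1.**

(a) *Let $p=\mathcal N(0,\mathrm I)$ and use the IMQ kernel. If all points satisfy $|x_i|\le R$, where $R\ge1$, then any weights $v_i\ge0$ summing to one have $(v^\top K_0v)^{1/2}\ge e^{-CR^2}$. The constant $C$ depends only on $d,\lambda,\beta$.*

(b) *For either kernel there are a smooth density $p$ on $\mathbb R$ with Gaussian tails and an $f$ in the native space such that $I(f)=1$ and $f=0$ on $[1,2]$.*

The proof is in Appendix I. Under B2 with $q$ sub-Gaussian, the ergodic theorem gives $\max_{i\le n}|x^{(i)}|^2=O(\log n)$. Part (a) then shows that the worst-case error of Stein importance sampling is at least $n^{-C}$. For a chain confined to a ball, that error does not tend to zero at all. No comparison with non-negative weights can therefore prove Theorem 1. Part (b) shows that B1 cannot be weakened to infinite differentiability.

## 5 Discussion

For analytic targets, the semi-exact control functional corrects bias far more strongly than the $n^{-1/2}$ theory indicates. With the IMQ kernel, it behaves as if it integrated exactly over a ball of radius $\lambda\log n/(\pi d)$, wherever the chain has been.

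The results have limits. The theorem of South et al. also covers non-analytic kernels and scores, which ours do not. For the IMQ kernel and targets with exponential or heavier tails, the bound in Theorem 1(i) can be slower than $n^{-1/2}$. The lower bounds concern the sampled nodes, and not optimally designed ones. Finally, our statements are asymptotic, for fixed $d$ and $\lambda$, and assume exact arithmetic. The weights may be very large, so the rates need not survive rounding error or regularisation. Quantifying that loss would be a natural next step.

# Supplementary Material

## A Proof of Lemma 1

Write $k(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$. Then $\mathcal H(k)$ consists of the real functions $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$ with $\|g\|^2=\int|\hat g|^2/S<\infty$. Let
$$S_t(\xi)=\{\lambda^2/(4\pi t)\}^{d/2}e^{-\lambda^2|\xi|^2/(4t)}.$$
The Gaussian kernel has $S=S_1$, and the IMQ kernel has $S=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-t}S_t\,dt$. Since $\int e^{-2\xi\cdot y}S_t\,d\xi=e^{4t|y|^2/\lambda^2}$, part (a) follows from the Cauchy–Schwarz inequality.

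For the IMQ kernel, put $t_0=\lambda|\xi|/2$ and restrict the integral over $t$ to $[t_0+1,t_0+2]$. There $t+t_0^2/t\le2t_0+2$, so
$$S(\xi)\ge c(1+|\xi|)^{-1-d/2}e^{-\lambda|\xi|}.\tag{3}$$
Under the hypothesis of (b), shifting the contour in the Fourier integral gives $|\hat g(\xi)|\le CAe^{-\rho''|\xi|}$ for any fixed $\rho''\in(\lambda/2,\rho')$. With (3), this proves (b).

For the Gaussian kernel, (c) follows from the expansion
$$k(x,y)=e^{-|x|^2/\lambda^2}e^{-|y|^2/\lambda^2}\sum_\alpha(2/\lambda^2)^{|\alpha|}x^\alpha y^\alpha/\alpha!.$$
The IMQ case follows because $S_1\le CS$ by (3). ∎

## B Proof of Lemma 2

By Lemma 1(a) and Cauchy's estimates, the derivatives of $g\in\mathcal H(k)$ up to order two are bounded on $\mathbb R^d$ by $C\|g\|$. Let $g$ be an element of $\mathcal H(k)$ or one of the $\phi_j$. Let $\psi$ be smooth, compactly supported and equal to one near the origin. Integration by parts gives
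$$\int(\mathcal Lg)(x)\,\psi(x/R)\,p(x)\,dx=-R^{-1}\int\nabla g(x)\cdot(\nabla\psi)(x/R)\,p(x)\,dx.$$
Letting $R\to\infty$ and using $\tau(0)<\infty$, we get $I(\mathcal Lg)=0$.

Let $k_i\in\mathcal H(k)$ represent the functional $g\mapsto\mathcal Lg(x_i)$, so that $K_0$ is the Gram matrix of the $k_i$. For any polynomials $\ell_j$ with $\ell_j(x_i)=\delta_{ij}$, the functions
$$G_j(x)=\frac{|x-x_j|^2}{2d}\,\ell_j(x)^3\,e^{(|x_j|^2-|x|^2)/\lambda^2}\tag{4}$$
belong to $\mathcal H(k)$ and satisfy $\mathcal LG_j(x_i)=\delta_{ij}$. Hence the $k_i$ are linearly independent and $K_0$ is non-singular.

Since $P^\top w=\mathbf e_1$, the rule $I_n$ is exact on $\mathcal F$. The function $g^*=\sum_iw_ik_i$ has norm $\mathcal E_n>0$, and $I_n(\mathcal Lg)=\langle g,g^*\rangle$ for $g\in\mathcal H(k)$. This proves (2).

Finally, $K_0w=Pb$ for a vector $b$ whose first entry is $b_1=w^\top Pb=\mathcal E_n^2$. Let $h_b\in\mathcal F$ have coefficient vector $b$. Then $f^*=(h_b-\mathcal Lg^*)/\mathcal E_n$ has the stated properties. ∎

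## C Polynomials on Markov Chain Output

We use two published results.

*Remez inequality* (Brudnyi and Ganzburg, 1973). If $B\subset\mathbb R^d$ is a ball and $Q$ is a polynomial of degree at most $m\ge1$ with $\sup_B|Q|=1$, then for $\delta>0$,
$$\operatorname{vol}\{x\in B:|Q(x)|\le\delta^m\}\le4d\,\delta\operatorname{vol}(B).\tag{5}$$

*Epsilon-net theorem* (Blumer et al., 1989). Consider a countable class of sets of VC dimension at most $v\ge1$, and $n'\ge\max(v,8/\delta)$ independent, identically distributed points. The probability that these points all miss some set in the class of probability at least $\delta$ is at most $2(2en'/v)^v2^{-\delta n'/2}$.

**Lemma 3.** *Assume B1 and B2. Almost surely $X_n$ is unisolvent for large $n$. There is also a point $x_0$ such that, for each sufficiently small closed ball $B$ centred at $x_0$, there is a $c>0$ with the following property. Almost surely, for all large $n$, every polynomial $Q$ of degree at most $m=\lfloor cn^{1/d}\rfloor$ satisfies*
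$$\sup_B|Q|\le(8d)^m\max_{X_n\cap B}|Q|.$$

*Proof.* We first extract independent points by the splitting idea of Nummelin (1978). Let $\mathsf P$ be the transition kernel. By Theorems 5.2.2 and 10.4.9 of Meyn and Tweedie (2009), there are a set $U$ with $q(U)>0$, an integer $\ell\ge1$, a number $\theta>0$ and a probability measure $\nu$ such that $\mathsf P^\ell(x,\cdot)\ge\theta\nu$ for $x\in U$. Invariance gives $q\ge\theta q(U)\nu$ as measures, so $\nu$ has a density.

Let $t_1$ be the first time the chain is in $U$, and let $t_{j+1}$ be the first such time at or after $t_j+\ell$. Using auxiliary independent uniform variables, mark the index $j$ with probability
$$\theta\,\frac{d\nu}{d\mathsf P^\ell(x^{(t_j)},\cdot)}\big(x^{(t_j+\ell)}\big)\le1 .$$
Put $Y_j=x^{(t_j+\ell)}$ if $j$ is marked, and $Y_j=\dagger$ otherwise. Given the chain up to time $t_j$ and the earlier marks, $Y_j$ has law $\theta\nu+(1-\theta)\delta_\dagger$. The $Y_j$ are therefore independent with this law.

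By the ergodic theorem (Meyn and Tweedie, 2009, Theorem 17.1.7), the fraction of time spent in $U$ tends to $q(U)$. So, with $n'=\lfloor q(U)n/(2\ell)\rfloor$, all marked points among $Y_1,\dots,Y_{n'}$ belong to $X_n$ for large $n$.

A non-zero element of $\mathcal F$ is real analytic by B1, and so vanishes only on a null set. By induction on the rank of $P$, the first $J+1$ marked points are almost surely unisolvent.

Choose $\eta>0$ such that $E=\{x:\theta\,(d\nu/dx)(x)\ge\eta\}$ has positive volume, and let $x_0$ be a Lebesgue density point of $E$. For small $B$ we have $\operatorname{vol}(E\cap B)\ge\frac34\operatorname{vol}(B)$. For a non-zero $Q$ of degree at most $m$, inequality (5) shows that
$$U_Q=\{x\in B:|Q(x)|>(8d)^{-m}\sup_B|Q|\}$$
has volume at least $\frac12\operatorname{vol}(B)$. Hence $\mathbb P(Y_1\in U_Q)\ge\delta:=\eta\operatorname{vol}(B)/4$.

Each $U_Q$ is the part of $B$ on which a polynomial of degree at most $2m$ is positive. These sets therefore have VC dimension at most $v=\binom{2m+d}{d}$ (Dudley, 1978). If $c$ is small, then $v/n'$ is eventually so small that the epsilon-net bound is at most $2\cdot2^{-\delta n'/4}$. This is summable in $n$. The Borel–Cantelli lemma gives the claim for $Q$ with rational coefficients, and continuity gives it for all $Q$. ∎

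## D Proof of Theorem 1

**Step 1: reduction to a function with many zeros.** Fix a realisation and an $n_0$ such that $X_{n_0}$ is unisolvent. For $n\ge n_0$, let $f^*=h+\mathcal Lg$ be given by Lemma 2. On the fixed set $X_{n_0}$ we have $|h|=|\mathcal Lg|\le C$. By unisolvence, the coefficients of $h$ are bounded uniformly in $n$. This observation takes the place of A3.

It follows that $|f^*(x)|\le C(1+|x|)^r(1+|u(x)|)$. Hence, for every $R$,
$$\mathcal E_n=I(f^*)\le\sup_{|x|\le R}|f^*(x)|+C\tau(R).\tag{6}$$
Write $f^*=h_0+\mathcal L\tilde g$, where $h_0$ is a constant and $\tilde g$ is $g$ plus a combination of the $\phi_j$. Then
$$F=Df^*=D(h_0+\Delta\tilde g)+N\cdot\nabla\tilde g$$
vanishes on $X_n$. By B1, Lemma 1(a) and Cauchy's estimates, $F$ is holomorphic with $|F(z)|\le Ce^{C|z|^2}$, uniformly in $n$. In case (i) this holds on $T_a$ for any fixed $a<a_*:=\min(\lambda/2,\rho)$. In case (ii) it holds on $\mathbb C^d$.

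**Step 2: smallness on a ball, case (i).** Take $a=a_*(1-\epsilon)/(1-\epsilon/2)$. Choose $C_1,C_2$ such that $G=C_2^{-1}e^{-C_1z\cdot z}F$ is bounded by one on $T_a$. Apply Lemma 3 with a ball $B$ of radius $s\le a/(16ed)$, and let $Q$ be the Taylor polynomial of $G$ at $x_0$ of degree $m$.

Cauchy's estimates along complex lines through $x_0$ give $|G-Q|\le(s/a)^m$ on $B$. In particular $|Q|\le(s/a)^m$ on $X_n\cap B$. Therefore
$$\sup_B|G|\le\{1+(8d)^m\}(s/a)^m\le e^{-m}.$$

**Step 3: propagation, case (i).** For a real unit vector $v$, the function $t\mapsto G(x_0+tv)$ is holomorphic and bounded by one on the strip $|\operatorname{Im}t|<a$. The substitution $\zeta=\tanh\{\pi t/(4a)\}$ turns it into a function $\tilde G$ on the unit disc. This function is bounded by $e^{-m}$ on a fixed segment inside $\{|\zeta|<1/2\}$.

The harmonic measure of that segment in the slit disc is bounded below on the circle $|\zeta|=1/2$. The two-constants theorem therefore gives $|\tilde G|\le e^{-cm}$ for $|\zeta|\le1/2$. Hadamard's three-circles theorem then gives $\log|\tilde G(\zeta)|\le-cm(1-|\zeta|)$ throughout the disc.

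For real $t$ we have $1-|\zeta|\ge e^{-\pi|t|/(2a)}$. Dividing out $D$ and the Gaussian factor, we obtain
$$|f^*(x)|\le C\exp\big\{C|x|^2-cn^{1/d}e^{-\pi|x|/(2a)}\big\},\qquad x\in\mathbb R^d.$$
For $|x|\le(1-\epsilon)R_n$, our choice of $a$ gives $n^{1/d}e^{-\pi|x|/(2a)}\ge n^{\epsilon/(2d)}$, while $|x|^2=O(\log^2n)$. Substitution in (6) proves (i).

**Step 4: case (ii).** Fix a ball $B$ from Lemma 3, of radius $s$, and let $Q$ be the Taylor polynomial of $F$ at $x_0$ of degree $m$. On the complex ball of radius $\sqrt m$ about $x_0$ we have $|F|\le e^{Cm}$. Hence
$$|F(x)-Q(x)|\le(Ct/\sqrt m)^m\qquad\text{for }|x-x_0|\le t\le\sqrt m/2 .$$
Taking $t=s$ and applying Lemma 3 gives $\sup_B|Q|\le(Cs/\sqrt m)^m$. Chebyshev's growth bound along lines through $x_0$ gives $|Q(x)|\le(2t/s)^m\sup_B|Q|$ whenever $|x-x_0|\le t$ and $t\ge s$.

Now take $t=\delta\sqrt m$ with $\delta\le1/2$. On this ball $1/|D|\le e^{Cm}$, so $|f^*|\le(C\delta)^m$ there, with $C$ independent of $\delta$. Choose $\delta\le1/(eC)$ and apply (6) with $R=\delta\sqrt m/2$. This proves (ii). ∎

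## E The Size of the Weights

**Lemma 4.** *Assume B1, B2 and B4, and use either kernel. Almost surely $\max_{i\le n}|x^{(i)}|=o(\log n)$ and, for large $n$,*
$$\sum_i|w_i|\le\mathcal E_n\exp(Cn^{1/d}\log n).$$

*Proof.* The ergodic theorem gives $\sum_{i\le n}e^{s|x^{(i)}|}=O(n)$ for every integer $s$, which proves the first claim.

Let $B$ be the ball of radius $\log n$ about the origin. Let $m=\lceil dn^{1/d}\rceil$, so that $\binom{m+d}{d}>n$. For a set $Y$ of at most $n$ points, define
$$\Theta(y;Y)=\max\{|Q(y)|:\deg Q\le m,\ \sup_B|Q|\le1,\ Q=0\text{ on }Y\}.$$
This is upper semicontinuous in $y$ and the points of $Y$, and hence measurable. By a dimension count, some admissible $Q$ has $\sup_B|Q|=1$. So (5) gives
$$\operatorname{vol}\{y\in B:\Theta(y;Y)\le n^{-5m}\}\le4dn^{-5}\operatorname{vol}(B).\tag{7}$$

For $2\le i\le j\le n$, consider the event that all of the following hold:

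- the first $n$ states lie in $B$;
- $x^{(i)}=\dots=x^{(j)}=y$ is a maximal run of equal states among them;
- $\Theta(y;Y)\le n^{-5m}$, where $Y$ consists of the states at the other times up to $n$.

Condition on $x^{(1)},\dots,x^{(i-1)}$. If $j<n$, the law of $y$, $y'=x^{(j+1)}$ and the later states, restricted to such a run, is
$$\mathsf t(x^{(i-1)},y)\,dy\;\mathsf h(y)^{j-i}\,\mathsf t(y,y')\,dy'\;\mathsf P(y',dx^{(j+2)})\cdots\ \le\ \|\mathsf t\|_\infty^2\,dy\,dy'\,\mathsf P(y',dx^{(j+2)})\cdots .$$
Integrate first over $y$, using (7), and then over the remaining variables, with $y'\in B$. The event has probability at most $Cn^{-5}(\log n)^{2d}$. The case $j=n$ is the same without $y'$.

Take a union bound over $(i,j)$ and apply the Borel–Cantelli lemma. For large $n$, each $x_j\in X_n$ other than the initial state then has a polynomial $\ell_j$ of degree at most $m$ with $\ell_j(x_i)=\delta_{ij}$ and $\sup_B|\ell_j|\le n^{5m}$. For the initial state, take one minus the sum of these polynomials.

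The coefficients of a polynomial of degree $m'\ge1$ are at most $C^{m'}$ times its supremum on the unit ball. Lemma 1(c) therefore shows that the functions (4) satisfy $\|G_j\|\le\exp(Cm\log n)$. Finally, $|w_j|=|I_n(\mathcal LG_j)|\le\mathcal E_n\|G_j\|$ by (2), and we sum over $j$. ∎

## F The Stein Equation on a Tube

The next lemma uses the generator method of Barbour (1988) and the synchronous coupling of Mackey and Gorham (2016), with complex initial conditions.

**Lemma 5.** *Assume B3 and let $0<\rho'<\rho$. If $f$ is holomorphic on $T_\rho$ with $|f(z)|\le Ae^{b|z|}$, then there is a holomorphic $g$ on $T_{\rho'}$ such that*
$$\mathcal Lg=f-I(f)\ \text{ on }\mathbb R^d,\qquad|g(z)|\le CAe^{(b+1)|z|}.$$
*The constant $C$ depends only on $p,\rho,\rho',b$.*

*Proof.* Let $W$ be a real $d$-dimensional Brownian motion. For $z\in T_\rho$, solve pathwise
$$Z_t^z=z+\int_0^tu(Z_s^z)\,ds+\sqrt2\,W_t .$$
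The tube is convex. So, while two solutions remain in it, B3 gives
$$\frac{d}{dt}|Z^z_t-Z_t^{z'}|^2\le-2\kappa|Z^z_t-Z_t^{z'}|^2.$$
Taking $z'=\bar z$ shows that $|\operatorname{Im}Z^z_t|$ does not increase. As $u$ is Lipschitz, solutions exist for all time. They preserve $T_{\rho'}$, depend holomorphically on $z$, and satisfy $|Z^z_t-Z^{z'}_t|\le e^{-\kappa t}|z-z'|$.

Let $\xi\sim p$ be independent of $W$, so that $Z_t^\xi\sim p$ for all $t$. Cauchy's estimates give $|\nabla f(z)|\le CAe^{b|z|}$ on $T_{\rho'}$. Since $p$ has Gaussian tails, for $z\in T_{\rho'}$ we get
$$|\mathbb Ef(Z^z_t)-I(f)|\le CAe^{-\kappa t}\,\mathbb E\big[|z-\xi|\,e^{b|Z^\xi_t|+b|z-\xi|}\big]\le CAe^{-\kappa t}e^{(b+1)|z|}.$$
Thus $g(z)=-\int_0^\infty\{\mathbb Ef(Z_t^z)-I(f)\}\,dt$ is holomorphic and obeys the stated bound.

For real $x$, the Markov property gives
$$\mathbb Eg(Z^x_t)-g(x)=\int_0^t\{\mathbb Ef(Z^x_s)-I(f)\}\,ds.$$
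The derivatives of $g$ grow at most exponentially, so Itô's formula applies to the left side. Dividing by $t$ and letting $t\downarrow0$ yields $\mathcal Lg=f-I(f)$. ∎

## G Proof of Theorem 2

**Step 1: the tails of $p$.** By B3, $|u(x)|\le C(1+|x|)$ and $x\cdot u(x)\le-\kappa|x|^2+C|x|$. Hence $\Lambda(R)\asymp R^2$ for large $R$, and
$$|\Lambda(R)-\Lambda(R')|\le C(1+R+R')|R-R'|.\tag{8}$$
For large $R$ we also have
$$e^{-\Lambda(R)-CR}\le\int_{|x|>R}p\le\tau(R)\le CR^{r+d}e^{-\Lambda(R)}.\tag{9}$$
For the upper bound, the radial derivative of $\log p$ is at most $-1$ outside a fixed ball. For the lower bound, integrate over a unit ball lying just outside a maximiser of $p$ on the sphere $|x|=R$.

Fix $\epsilon\in(0,1/2)$. Theorem 1(i) and (9) give
$$\log\mathcal E_n\le-\Lambda\big((1-\epsilon)R_n\big)+O(\log n).\tag{10}$$

**Step 2: a holomorphic cut-off.** Put $\gamma=(1-\epsilon)\pi/\lambda$ and $M=n^{(1+\epsilon)/d}$. Reducing $\rho$ if necessary, we may assume that $\lambda/2<\rho<\pi/(2\gamma)$. Fix $\rho'\in(\lambda/2,\rho)$. In the spirit of the double exponential transformations of Takahasi and Mori (1974), define
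$$\zeta(z)=M^{-1}\cosh\big(\gamma\sqrt{z\cdot z}\big),\qquad\chi(z)=\exp\big(-\zeta e^{-1/\zeta}\big).$$
The function $\zeta$ is entire, because $\cosh$ is even.

For $z=x+iy\in T_\rho$, write $\sqrt{z\cdot z}=s_1+is_2$ with $s_1\ge0$. Then $s_1^2-s_2^2=|x|^2-|y|^2$ and $s_1^2+s_2^2\le|x|^2+|y|^2$. These relations imply $|s_2|<\rho$ and $|x|-\rho\le s_1\le|x|$. Since $\cos(\gamma\rho)>0$,
$$c\,e^{\gamma|x|}/M\le\operatorname{Re}\zeta\le|\zeta|\le e^{\gamma|x|}/M .$$
In particular $\chi$ is holomorphic on $T_\rho$.

The inequality $|e^{-v}-1|\le|v|$, valid for $\operatorname{Re}v\ge0$, gives $|\zeta e^{-1/\zeta}-\zeta|\le1$. Therefore
$$|\chi(z)|\le\exp\big(1-ce^{\gamma|x|}/M\big)\qquad(z\in T_\rho).\tag{11}$$
If $|x|=o(\log n)$, then $|\zeta|\le1$ and $\operatorname{Re}(1/\zeta)\ge cMe^{-\gamma|x|}=n^{(1+\epsilon)/d-o(1)}$. By the first part of Lemma 4, for large $n$,
$$|1-\chi(z)|\le\exp\big(-n^{(1+\epsilon/2)/d}\big)\qquad\text{whenever }\operatorname{dist}(z,X_n)<\rho'.\tag{12}$$

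**Step 3: general integrands.** Let $f$ be holomorphic on $T_\rho$ with $|f(z)|\le Ae^{b|z|}$, and take $g$ from Lemma 5. Since $I_n$ is exact on constants,
$$I_n(f)-I(f)=I_n\big(\mathcal L(\chi g)\big)+I_n\big(\mathcal L\{(1-\chi)g\}\big).$$
Apply (11) and the bound $e^{-v}\le Cv^{-(b+2)/\gamma}$ for $v>0$. This gives $|\chi g|\le CAM^{(b+2)/\gamma}e^{-|x|}$ on $T_{\rho'}$. By Lemma 1(b) and (2), the first term is at most $An^C\mathcal E_n$ in absolute value.

By (12) and Cauchy's estimates,
$$\max_{X_n}|\mathcal L\{(1-\chi)g\}|\le An^{o(1)}\exp\big(-n^{(1+\epsilon/2)/d}\big).$$
By Lemma 4, the second term is therefore at most $A\mathcal E_n$ in absolute value for large $n$. We conclude that
$$|I_n(f)-I(f)|\le An^C\mathcal E_n\tag{13}$$
for large $n$. Both $C$ and the threshold for $n$ depend on $f$ only through $b$.

**Step 4: the lower bound.** Apply (13) to $f=1-\chi$. By (11), we may take $A=1+e$ and $b=0$ for every $n$. By (12) and Lemma 4, $|I_n(1-\chi)|\le\mathcal E_n$ for large $n$. Hence $I(1-\chi)\le n^C\mathcal E_n$.

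On $\mathbb R^d$ we have $1-\chi\ge0$. Moreover, $1-\chi\ge1-e^{-1/e}$ when $|x|\ge\gamma^{-1}\log(2M)$, because then $\zeta\ge1$. Since
$$\gamma^{-1}\log(2M)=\frac{1+\epsilon}{1-\epsilon}R_n+O(1),$$
the bounds (8) and (9) give
$$\log\mathcal E_n\ge-\Lambda\Big(\frac{1+\epsilon}{1-\epsilon}R_n\Big)-O(\log n).\tag{14}$$

Now $\Lambda(R_n)\asymp\log^2n$. By (8), (10) and (14), every limit point of $-\log\mathcal E_n/\Lambda(R_n)$ lies within $C\epsilon$ of one, with $C$ independent of $\epsilon$. Letting $\epsilon\downarrow0$ along a sequence proves the first assertion. The second then follows from (13). ∎

## H Proof of Theorem 3

The upper bound follows from Theorem 1(ii), since $\tau(R)\le Ce^{-cR^2}$.

For the lower bound, let $p=\mathcal N(\mu,\Sigma)$, and let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$. Define $g_0(z)=G(v\cdot(z-\mu))$, where
$$G(0)=0,\qquad G'(s)=\int_0^se^{(s^2-t^2)/(2\sigma^2)}\,dt .$$
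Then $G''-sG'/\sigma^2=1$, so $\mathcal Lg_0=1$. Also $g_0$ is entire, with $|g_0(z)|\le Ce^{C|z|^2}$.

Let $M=\lceil Ln^{1/d}\rceil$, where $L\ge1$ is chosen below. Let $Q=\sum_\alpha c_\alpha z^\alpha$ be the Taylor polynomial of $e^{z\cdot z/\lambda^2}g_0$ at the origin of degree $M$, and put $g=Qe^{-z\cdot z/\lambda^2}$. Cauchy's estimates on the polydisc of radius $\sqrt M$ give $|c_\alpha|\le e^{CM}M^{-|\alpha|/2}$. Since $\alpha!\le M^{|\alpha|}$ for $|\alpha|\le M$, Lemma 1(c) gives $\|g\|\le e^{CM}$.

For $|z|\le\log n$ and large $n$, the Taylor remainder satisfies
$$|g_0(z)-g(z)|\le e^{CM}\big(\log n/\sqrt M\big)^M\le\exp\big(-\tfrac13M\log M\big).$$
Note that $M\log M\ge Ld^{-1}n^{1/d}\log n$. If $L$ is large enough, Cauchy's estimates and Lemma 4 therefore give $|I_n(\mathcal L(g_0-g))|\le\mathcal E_n$ for large $n$. Consequently
$$1=I_n(\mathcal Lg_0)\le\mathcal E_n\big(e^{CM}+1\big),$$
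which is the required bound. ∎

## I Proof of Proposition 1

(a) Let $\delta=1/(12R^2)$, $\varphi(z)=z\cdot z-\delta(z\cdot z)^2$ and $g=e^\varphi$. For $z=x+iy\in T_\lambda$,
$$\operatorname{Re}\varphi(z)\le(1+6\lambda^2\delta)|x|^2-\delta|x|^4\le CR^2-|x|.$$
So $\|g\|\le e^{CR^2}$ by Lemma 1(b).

For real $x$ with $|x|\le R$, put $s=1-2\delta|x|^2\in[5/6,1]$. Then $\varphi(x)\ge0$, $\nabla\varphi=2sx$, and
$$\frac{\mathcal Lg}{g}=2d-4(d+2)\delta|x|^2+2s(2s-1)|x|^2\ge2d-\frac{d+2}{3}\ge1 .$$
Since the weights are non-negative and sum to one,
$$1\le\sum_iv_i\mathcal Lg(x_i)\le\|g\|\,(v^\top K_0v)^{1/2}.$$

(b) The function $g(x)=e^{-x^2/\lambda^2}$ belongs to $\mathcal H(k)$, and $g'\ne0$ on $[1,2]$. Choose a smooth $u$ that equals $(1-g'')/g'$ on $[1,2]$ and $-x$ for $|x|\ge3$. Let $p$ be the density with score $u$. Then $f=1-\mathcal Lg$ vanishes on $[1,2]$ and has $I(f)=1$. ∎
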